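# Learning Convolutional Dictionaries in Nearly Linear Time at the Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convolutional dictionary learning, in which $K$ filters of length $n$ are recovered from $p$ sums of their convolutions with random sparse codes of density $\theta$. For generic filters, the landscape analysis of Qu, Zhai, Li, Zhang and Zhu finds one filter to constant accuracy from about $\theta n^6$ observations, provided that $K$ is constant and $\theta\lesssim n^{-2/3}$. We locate the threshold for efficient learning at $p\approx\theta^2K^4n$, up to logarithmic factors, whenever more than about $\sqrt n$ code entries are active per observation. Above it, all filters of every bank of coherence $\mu$ with $K\le c/\mu$ can be recovered in polynomial time. Below it, all low-degree polynomial estimators fail, even without noise. For $\theta K^2\gtrsim1$ and polynomially many generic filters, we reach the threshold in time $\widetilde O(Kpn)$, the cost of convolving the data with $K$ filters. Both algorithms also learn multiple short filters from a single observation, at constant sparsity.

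## 1 Introduction

Many signals are built from a few patterns that recur at unknown positions, such as edges in images or spikes in neural recordings. Convolutional dictionary learning (CDL) seeks these patterns in raw data. The problem is overcomplete, because $K$ filters in $\mathbb R^n$ have $Kn$ shifts. We consider two versions.

- **CDL with long filters.** Given
$$y_i=\sum_{k=1}^K a_{0k}\circledast x_{ik}\in\mathbb R^n,\qquad 1\le i\le p,\tag{1.1}$$
with unknown sparse codes $x_{ik}$, find the filters $a_{0k}$ up to order, signs and cyclic shifts.
- **Short-and-sparse CDL.** Only one observation $y\in\mathbb R^N$ of the form (1.1) is given, but the filters are supported on the first $L\ll N$ coordinates [LQK+19].

**Prior arts on CDL.** Our starting point is Qu et al. [QZL+19], who maximize an $\ell^4$ norm over the sphere after preconditioning. For constant $K$, they recover one filter to constant accuracy from about $\theta\mu^{-2}n^5$ observations, where $\mu$ is the coherence. For generic filters, their initialization needs $\theta\lesssim n^{-2/3}$. They leave open greater overcompleteness, denser codes, better accuracy, simultaneous recovery of all filters, and short filters. Earlier, Huang and Anandkumar [HA15] factored a cumulant tensor by alternating least squares, without a global guarantee.

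More is known for one filter. At constant sparsity, the guarantees of [LB18, QLZ19, SC19] use at least $n^4$ observations, and [QLZ19] achieves exact recovery. The short-and-sparse results of [ZKW18, KLZW19] need $\theta$ to decay polynomially in $L$. The convex method of [SD21] allows constant $\theta$ but needs a good initial guess.

Methods for unstructured dictionaries [AGJ14b, MSS16, HSS19, NW22] can also be run on (1.1), but they do not exploit the shifts. Without this structure, even complete independent component analysis has a low-degree barrier at $n^2$ samples [AY23]. It has remained unclear how much data and time CDL itself requires.

**Contributions.** Our answer is as follows.

> Efficient CDL takes about $\theta^2K^4n$ observations. For dense codes and generic filters, this number can be reached at the cost of polylogarithmically many convolutions of the data with $K$ filters.

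1. We give an algorithm that recovers all filters to any accuracy, for any $\theta\in[1/n,1/2]$ and polynomially many filters. For constant $K$ and $\theta$, it uses $\widetilde O(n)$ observations and time nearly linear in the input (Theorem 2.3). It reduces the overcomplete problem to an *orthogonal* tensor problem of dimension $K$.
2. A slower algorithm reaches the threshold for sparser codes as well, and for up to $c/\mu$ filters (Theorem 2.4).
3. We prove a matching lower bound against low-degree polynomials (Theorem 3.1).

Both algorithms apply to short-and-sparse CDL. We know of no earlier global guarantee for that problem with several filters.

**Organization of this paper.** Section 2 presents the algorithms and their guarantees. Section 3 states the lower bound, and Section 4 lists open questions. All proofs are in the appendices.

## 2 Convolutional Dictionary Learning

### 2.1 Basic Assumptions

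Let $S$ be the cyclic shift, and let $C_u$ be the circulant matrix with columns $S^tu$. Put $A_0=[C_{a_{01}}\cdots C_{a_{0K}}]$. In the short model we set $n=3L$, pad the filters with zeros, and let $p=\lfloor N/4L\rfloor$. We write $\nu=1$ in the long model and $\nu=K$ in the short model.

**Assumption 2.1 (Incoherent filters).** $A_0$ has full row rank. Let $W=(K^{-1}A_0A_0^\top)^{-1/2}$, $A=WA_0$, $a_k=Wa_{0k}$ and $a_{kt}=S^ta_k$. For a constant $\rho\ge1$,
$$\rho^{-1}\le\|a_k\|\le\rho,\qquad |\langle a_{kt},a_{lu}\rangle|\le\mu\quad\text{for }(k,t)\ne(l,u).\tag{2.1}$$
In the short model, the condition number also satisfies $\kappa(A_0)\le\rho$.

**Assumption 2.2 (Bernoulli–Gaussian codes).** All code entries are independent products of a $\mathrm{Ber}(\theta)$ variable and an independent standard Gaussian, with $1/n\le\theta\le1/2$.

Let $\Gamma\in[1,\rho K]$ be an upper bound on $\max_k\|C_{a_k}\|^2$. The value $\rho K$ is always allowed. The algorithms know $K,\theta,\rho,\Gamma$.

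They *recover the filters to accuracy* $\varepsilon\in(0,1)$ if, after reordering, sign changes and shifts, their outputs satisfy $\|W(\hat a_k-a_{0k})\|\le\varepsilon$ for all $k$. The relative error of $\hat a_k$ is then at most $\rho\kappa(A_0)\varepsilon$.

**Remark 1.** For filters of unit norm, $\|a_k\|\in[1/\kappa,\kappa]$. So the assumption of [QZL+19], incoherence with bounded condition number, implies ours.

For independent Gaussian long filters with $K\le\sqrt n$, with high probability $\rho=2$, $\Gamma=O(\log n)$ and $\mu=\widetilde O(n^{-1/2})$. Indeed, whitening leaves the Fourier phases uniform. The squared moduli have mean one, are independent across pairs of opposite frequencies, and are $O(\log n)$ with high probability. The inequalities of Bernstein and Hoeffding then give (2.1).

If the raw filters already satisfy (2.1) and $\|A_0\|^2\le\rho K$, our results also hold with $W=I$ and no hypothesis on rank or conditioning. Normalized short Gaussian filters with $\log L\le K\le\sqrt L$ are of this kind.

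### 2.2 Problem Formulation

For $s\in\mathbb Z_n$, let $\chi_s(t)=e^{2\pi ist/n}$ and
$$U_{k,s}=\sum_t\chi_s(t)\,a_{kt}a_{kt}^\top=C_{a_k}\operatorname{diag}(\chi_s)C_{a_k}^\top .$$
By Parseval's identity, the objective of [QZL+19] splits into $n$ *slices*:
$$\|A^\top q\|_4^4=\frac1n\sum_s\sum_k|q^\top U_{k,s}q|^2.$$
We learn the matrices $U_{k,s}$ for a few values of $s$. This suffices because $a_ka_k^\top$ is the average of $U_{k,s}$ over $s$, and an average can be sampled.

The matrix $U_{k,s}$ lies in the $n$-dimensional space
$$\mathcal H_s=\{X\in\mathbb C^{n\times n}:S^{-1}XS=\chi_s(1)X\}.$$
In the Fourier basis, such matrices have one nonzero cyclic diagonal, so they are stored and multiplied in time $O(n)$. Moreover, $\mathcal H_s\mathcal H_{s'}\subseteq\mathcal H_{s+s'}$.

Put $\tau=\frac1n\operatorname{tr}$ and $\langle X,Y\rangle_\tau=\tau(X^*Y)$. Let $V_s:\mathbb C^K\to\mathcal H_s$ send $e_k$ to $U_{k,s}$. For $X\in\mathcal H_s$, we have $a_{kt}^\top Xa_{kt}=\chi_s(t)\langle U_{k,s},X\rangle_\tau$. Hence
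$$M_sX:=\sum_{k,t}(a_{kt}^\top Xa_{kt})\,a_{kt}a_{kt}^\top=V_sV_s^*X.\tag{2.2}$$

The operator $M_s$ is a piece of the fourth cumulant of the data. Principal component analysis therefore finds the span of $U_{1,s},\dots,U_{K,s}$. To separate the filters within this span, we use that for most pairs $(s,s')$,
$$\tau(U_{k,s}U_{l,s'}U_{j,s+s'}^*)\approx\|a_k\|^6\,\mathbf 1\{k=l=j\}.\tag{2.3}$$
Thus three slices produce a nearly orthogonal $K\times K\times K$ tensor.

### 2.3 Algorithms and Guarantees

**Algorithm 1 (Finding all filters from a few slices).**

1. **Preconditioning.** Estimate $W$ and apply it to the data.
2. **Compression.** For $O(\Gamma^2\log^2n)$ random slices, estimate the range of $M_s$.
3. **Unmixing.** Use (2.3) to find each $U_{k,s}$ up to a phase.
4. **Synchronization.** Determine the phases from additive relations among the slices.
5. **Assembly.** For each $k$, average the estimates of $U_{k,s}$ and take the top eigenvector.
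6. **Refinement.** Run debiased power iterations and undo the preconditioning.

Appendices B and C specify each step. Throughout, $n\ge3$ and $\lambda=\log(en/\varepsilon)$. The constants $c,C>0$ depend only on $\rho$.

**Theorem 2.3 (CDL in nearly linear time).** Suppose that Assumptions 2.1 and 2.2 hold, $\mu K^6\log^2n\le c$, and
$$p\ge\lambda^C\big[(\theta^2K^4+\nu\theta K^2)\,n+K^{17}+K^4\varepsilon^{-2}\big].$$
With probability at least $0.9$, Algorithm 1 recovers the filters to accuracy $\varepsilon$ in $\lambda^C\Gamma^2Kpn$ arithmetic operations.

**Theorem 2.4 (The full range in polynomial time).** Suppose that Assumptions 2.1 and 2.2 hold, $\mu K\le c$, and
$$p\ge\lambda^C\big[\theta^2K^4n+(\theta^2K^4+K^2)\,\varepsilon^{-2}\big].$$
With probability at least $0.9$, an algorithm running in time $(n/\varepsilon)^C$ recovers the filters to accuracy $\varepsilon$.

**Remark 2.** For generic filters and fixed $\varepsilon$, the theorems give the following.

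- In the long model with $K\le n^{1/17}$ and $\theta K^2\gtrsim1$, Algorithm 1 uses $\widetilde O(\theta^2K^4n)$ observations and time $\widetilde O(Kpn)$. This includes $\theta K>1$, where an observation has more active code entries than coordinates. We have not optimized the exponents $6$ and $17$.
- Theorem 2.4 allows nearly $\sqrt n$ filters. In the sparse regime of [QZL+19], it needs only polylogarithmically many observations.
- In the short model, a single observation of length $\widetilde O(\theta^2K^4L^2+K^2L)$ suffices.

**Brief sketch of analysis.** At the threshold, the range of $M_s$ is known only roughly, while unmixing needs errors polynomially small in $K$. We therefore multiply by a fresh estimate of $M_s$. The result is an exact element of the range plus centered noise. This noise has tiny variance in each fixed direction, so it averages out in (2.3).

The triple products also reveal the sum of the unknown phases along any short additive relation. Relations built from binary expansions determine the phases up to a character of $\mathbb Z_n$, which is exactly the shift ambiguity.

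For very sparse codes, the empirical slices are too noisy. Theorem 2.4 instead uses an estimator that is bilinear in two halves of the data.

Several ingredients are borrowed:

- Complex combinations of samples isolate cumulants as in [Goo75], and random contraction is Jennrich's method [Har70].
- Step 4 draws on bispectrum inversion [BBM+18], self-correction [BLR93] and phase estimation [Kit95].
- The debiasing step follows [AGJ14a].
- Appendix D uses correlation-weighted covariances as in [NW22], the lift from order four to order six of [HSS19], and the Gaussian rounding of [MSS16, SS17].

## 3 Computational Lower Bound

Consider the long model with independent *random all-pass* filters. Their discrete Fourier coefficients $\widehat{a_k}(\omega)$ have modulus one, and are independent and uniform subject to conjugate symmetry. Then $W=I$ and $\rho=\Gamma=1$. For $K\le n$, with high probability $\mu\lesssim\sqrt{\log n/n}$.

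The filters are defined only up to symmetries, so we take as target the invariant tensor
$$T=\sum_kT_4(a_k),\qquad T_r(a)=\sum_t(S^ta)^{\otimes r}.$$

**Theorem 3.1 (Failure of low-degree estimators).** There is an absolute constant $C$ with the following property. Let $D\ge2$, and suppose
$$\theta K\sqrt n\ge D^C,\qquad p\le\theta^2K^4n/D^C.$$
Then every tensor-valued polynomial $F$ of degree at most $D$ in $y_1,\dots,y_p$ satisfies
$$\mathbb E\langle F,T-\mathbb ET\rangle\le K\,(\mathbb E\|F\|_F^2)^{1/2}.\tag{3.1}$$
For $n>3$, it follows that $\mathbb E\|F-T\|_F^2\ge\big(1-\frac K{n-3}\big)\,\mathbb E\|T-\mathbb ET\|_F^2$.

**Remark 3.** Recovering even one filter does far better than (3.1) when $K\ll\sqrt n$. Take an estimate of accuracy $0.1$, reset its Fourier moduli to one, and call the result $q$. Then $\|T_4(q)\|_F=\sqrt n$ and $\langle T_4(q),T-\mathbb ET\rangle\ge n/2-3K$.

For polylogarithmic $D$, Theorems 2.4 and 3.1 thus match up to logarithmic factors whenever $\theta K\sqrt n\ge D^C$ and $K\le c\sqrt{n/\log n}$. Failure of low-degree polynomials is standard evidence of computational hardness [SW22]. It is not a lower bound against all efficient algorithms.

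## 4 Conclusion & Future Work

We have shown that CDL admits global recovery with dense codes and polynomially many filters, from the number of observations that the low-degree bound requires. Shift invariance also reduces the computation to a few slices. Three questions remain.

**Fast algorithms for very sparse codes.** When $\theta K^2\ll1$, only our slower algorithm reaches the threshold.

**Lower bounds for short filters.** We expect that $N\approx\theta^2K^4L^2$ is necessary, but Theorem 3.1 covers only long filters.

**Exact recovery.** Our error decays like $p^{-1/2}$, up to logarithms. When $\theta K$ is small, a sparse coding step might remove it.

## References

- [AGJ14a] A. Anandkumar, R. Ge, M. Janzamin. Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates. arXiv:1402.5180.
- [AGJ14b] A. Anandkumar, R. Ge, M. Janzamin. Sample complexity analysis for learning overcomplete latent variable models through tensor methods. arXiv:1408.0553.
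- [AY23] A. Auddy, M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.
- [BBM+18] T. Bendory, N. Boumal, C. Ma, Z. Zhao, A. Singer. Bispectrum inversion with application to multireference alignment. *IEEE Trans. Signal Process.*, 2018.
- [BLR93] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 1993.
- [CGT12] R. Chen, A. Gittens, J. Tropp. The masked sample covariance estimator. *Inf. Inference*, 2012.
- [Goo75] I. J. Good. A new formula for cumulants. *Math. Proc. Cambridge Philos. Soc.*, 1975.
- [HA15] F. Huang, A. Anandkumar. Convolutional dictionary learning through tensor factorization. arXiv:1506.03509.
- [Har70] R. Harshman. Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics*, 1970.
- [HSS19] S. Hopkins, T. Schramm, J. Shi. A robust spectral algorithm for overcomplete tensor decomposition. *COLT*, 2019.
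- [Kit95] A. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.
- [KLZW19] H.-W. Kuo, Y. Lau, Y. Zhang, J. Wright. Geometry and symmetry in short-and-sparse deconvolution. arXiv:1901.00256.
- [LB18] Y. Li, Y. Bresler. Multichannel sparse blind deconvolution on the sphere. arXiv:1805.10437.
- [LQK+19] Y. Lau, Q. Qu, H.-W. Kuo, P. Zhou, Y. Zhang, J. Wright. Short-and-sparse deconvolution: a geometric approach. arXiv:1908.10959.
- [MSS16] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. arXiv:1610.01980.
- [NW22] A. Novikov, S. White. Dictionary learning for the almost-linear sparsity regime. arXiv:2210.10855.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
- [QLZ19] Q. Qu, X. Li, Z. Zhu. A nonconvex approach for exact and efficient multichannel sparse blind deconvolution. arXiv:1908.10776.
- [QZL+19] Q. Qu, Y. Zhai, X. Li, Y. Zhang, Z. Zhu. Analysis of the optimization landscapes for overcomplete representation learning. arXiv:1912.02427.
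- [SC19] L. Shi, Y. Chi. Manifold gradient descent solves multi-channel sparse blind deconvolution provably and efficiently. arXiv:1911.11167.
- [SD21] Q. Sun, D. Donoho. Convex sparse blind deconvolution. arXiv:2106.07053.
- [SS17] T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. *COLT*, 2017.
- [SW22] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.
- [Tro15] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- [ZKW18] Y. Zhang, H.-W. Kuo, J. Wright. Structured local optima in sparse blind deconvolution. arXiv:1806.00338.

# Appendices

Appendix A collects tools, and Appendix B treats the steps common to both algorithms. Appendices C, D and E prove Theorems 2.3, 2.4 and 3.1.

## A Notations and Basic Tools

Implicit constants depend only on $\rho$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\odot$ marks entrywise products and powers. For vectors, $\langle u,v\rangle=u^\top v$, without conjugation. A single index $j$ often stands for a pair $(k,t)$.

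We divide the data by $\sqrt\theta$, so that code entries have variance one. If $K\ge2$, the Welch bound gives $\mu\gtrsim n^{-1/2}$. Thus $K\lesssim\sqrt n$ in both upper bounds. Discarding data, we may assume there that $p\le(n/\varepsilon)^C$.

For a random matrix $X$, put $\|X\|_{(m)}=(\mathbb E\|X\|^m)^{1/m}$. Write $X\prec b$ if $\|X\|_{(m)}\le m^Cb$ for all $m\ge\lambda$. Such bounds can be multiplied, and they survive maxima over $(n/\varepsilon)^{O(1)}$ terms. By Markov's inequality, they imply $\|X\|\le\lambda^Cb$ outside an event of probability $(n/\varepsilon)^{-C'}$, for any prescribed $C'$. We abbreviate this as "w.h.p." Splitting on that event and using Hölder's inequality gives
$$X\prec a,\quad Y\prec n^Cb,\quad\mathbb E\|Y\|^2\le b^2\quad\Longrightarrow\quad\mathbb E\big[\|X\|^2\|Y\|^2\big]\le\lambda^Ca^2b^2.\tag{A.1}$$

**Lemma A.1 (Matrix Rosenthal inequality).** Let $X_i$ be independent matrices with dimensions at most $d$, and let $v=\max\{\|\sum\mathbb EX_iX_i^*\|,\|\sum\mathbb EX_i^*X_i\|\}$. For $m\ge2$,
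$$\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|_{(m)}\le C(m+\log d)\Big(\sqrt v+\big\|\max_i\|X_i\|\big\|_{(m)}\Big).$$

This is [CGT12, Theorem A.1] after symmetrization and Hermitian dilation. In particular, the average $\bar X$ of $p_0$ independent copies of $X$ satisfies
$$\|\bar X-\mathbb EX\|_{(m)}\le C(m+\log d)\,p_0^{-1/2}\|X\|_{(m)}.\tag{A.2}$$

**Lemma A.2.** Suppose that the columns of a real matrix $G$ have norms at most $r$ and pairwise inner products at most $\mu$ in modulus. Then $\|G^\top q\|_4^4\le r^4+\mu\|G\|^2$ for every real unit vector $q$.

*Proof.* Let $\zeta=G^\top q$ and $f=\|\zeta\|_4^4=\langle q,G\zeta^{\odot3}\rangle$. Then
$$f^2\le\|G\zeta^{\odot3}\|^2\le r^2\|\zeta\|_6^6+\mu\|\zeta\|_3^6\le r^4f+\mu\|\zeta\|^2f.\qquad\blacksquare$$

## B Preconditioning and Local Refinement

### B.1 Samples

In the short model, we use the $p$ independent windows $y|_{[4Li+L,\,4Li+4L)}\in\mathbb R^n$ as observations. Let $\Pi$ be the coordinate projection onto the middle third of $\mathbb R^n$. Two observations $y,y'$ form a *sample*:
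$$z=W(y+iy'),\qquad \tilde z=z\ \text{ (long model)},\qquad\tilde z=3W\Pi(y+iy')\ \text{ (short model)}.$$
We split the samples into $O(\lambda)$ *batches* of size $p_0\gtrsim p/\lambda$.

We have $z=B\xi$ and $\tilde z=\tilde B\xi$, where $B,\tilde B$ are real and have at most $2Kn$ columns $b_j,\tilde b_j$. The entries $\xi_j=x_j+ix_j'$ are independent and symmetric, with
$$\mathbb E\xi_j^2=0,\qquad\mathbb E|\xi_j|^2=2,\qquad\mathbb E\xi_j^4=1/\beta,\qquad\beta:=\frac{\theta}{6(1-\theta)}.$$
For a fixed vector $w$, Lemma A.1 gives
$$\langle w,\xi\rangle\prec\|w\|+\theta^{-1/2}\|w\|_\infty.\tag{B.1}$$

**Lemma B.1.** The following bounds hold, also with tildes:
$$\|B\|\lesssim\sqrt K,\qquad\|b_j\|\lesssim1,\qquad\|C_{b_j}\|\lesssim\sqrt K\log n,\qquad C_z\prec\sqrt{Kn}.$$
Moreover,
$$\frac1{2n}\mathbb E\,C_zC_{\tilde z}^*=AA^\top,\qquad\frac\beta n\sum_t\mathbb E\,(S^tz)^{\otimes3}\otimes S^t\tilde z=\sum_ja_j^{\otimes4}.\tag{B.2}$$

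*Proof.* In the long model, $B=\tilde B=A$. The first three bounds are then immediate, and (B.2) follows from the moments of $\xi$.

In the short model, $B=WB_0$ and $\tilde B=3W\Pi B_0$. Each third of the rows of $B_0$ is a submatrix of $A_0$, up to zero columns and reordering. Hence $\|B_0\|\le\sqrt3\|A_0\|$. Each column of $B_0$ or $\Pi B_0$ is a shifted filter restricted to an interval. Such a restriction convolves the Fourier transform with a kernel of $\ell^1$ norm $O(\log n)$. Since $\|W\|\|A_0\|\lesssim\sqrt K$ and $\|W\|\|a_{0k}\|\lesssim1$, the first three bounds follow.

A shift that meets the middle third is neither truncated by the window nor wrapped around. Hence, before applying $W$,
$$\sum_jb_j^{\otimes(r-1)}\otimes\tilde b_j=3\sum_{k,u}(S^ua_{0k})^{\otimes(r-1)}\otimes\Pi S^ua_{0k}.$$
Averaging over cyclic shifts replaces $3\Pi$ by $I$. As $W$ commutes with $S$, the cases $r=2,4$ give (B.2).

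Finally, $\|C_z\|$ is the largest modulus of a Fourier coefficient of $z$. Each coefficient is $\langle w,\xi\rangle$ with $\|w\|\lesssim\sqrt{Kn}$ and $\|w\|_\infty\lesssim\sqrt K\log n$. Apply (B.1) and $\theta\ge1/n$. ∎

### B.2 Preconditioning

On one batch, form the samples without the factor $W$. Let $\hat\Sigma$ be the symmetrized real part of the average of $C_zC_{\tilde z}^*/(2n)$, and put $\hat W=(\hat\Sigma/K)^{-1/2}$. By Lemma B.1 and (A.2),
$$K^{-1}W\hat\Sigma W-I\prec p_0^{-1/2}.$$
All these matrices are circulant. So w.h.p. $\hat W=(I+E)W$, with $E$ real circulant and $\|E\|\le\lambda^Cp_0^{-1/2}$.

Condition on this batch and replace $W$ by $\hat W$. Lemma B.1 remains true, $\rho$ and $\Gamma$ grow by constant factors, and $\mu$ grows by $O(\|E\|)$. In either theorem, the hypothesis on $\mu$ survives with $2c$ in place of $c$.

From now on we use only Lemma B.1, (2.1), the bound $\Gamma$, and $\|A\|^2\le\rho K$. It suffices to estimate the new filters within $\varepsilon/2$ and apply $\hat W^{-1}$.

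### B.3 Local Refinement

**Proposition B.2.** There are constants $\epsilon_0,c_0>0$ with the following property. Suppose that $\mu K\le c_0$ and $p_0\ge\lambda^C(\theta K^2+K)^2\varepsilon^{-2}$. Given $q_k$ with $\Delta:=\max_k\|q_k-a_k\|\le\epsilon_0$, we can w.h.p. reach $\Delta\le\varepsilon/2$ using $O(\lambda)$ fresh batches and $\lambda^CKpn$ operations.

*Proof.* Let $\hat g(q)$ be the batch average of $\frac\beta n\operatorname{Re}C_{\tilde z}(C_z^\top q)^{\odot3}$. By (B.2), its mean is $A(A^\top q)^{\odot3}$. For $\|q\|\lesssim1$, (B.1) bounds each summand by
$$\tfrac\theta n\|C_{\tilde z}\|\,\|C_z^\top q\|\,\|C_z^\top q\|_\infty^2\prec\theta K(K+1/\theta).$$
By (A.2), the sampling error is w.h.p. at most an arbitrarily small constant times $\varepsilon$.

Each iteration computes a vector $v_k$ and sets $q_k\leftarrow v_k/\langle v_k,q_k\rangle^{3/4}$. If $v_k=\langle a_k,q_k\rangle^3a_k+e$, with $\Delta$ and $\|e\|$ small, the new error is $O(\|e\|)$.

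*First phase.* Take $v_k=\hat g(q_k)$. For a unit vector $u$, write $q_k=a_k+(q_k-a_k)$ and use Hölder's inequality and Lemma A.2:
$$\sum_{j\ne(k,0)}|\langle a_j,q_k\rangle|^3|\langle a_j,u\rangle|\lesssim\mu^2\|A^\top a_k\|\|A^\top u\|+\Delta^3\lesssim\mu^2K+\Delta^3.$$
After $O(\lambda)$ iterations, $\Delta\le C\mu^2K+\varepsilon/4\le c_0/(4K)+\varepsilon/4$. We are done if $\varepsilon\ge c_0/K$. Otherwise $\Delta\le c_0/K$.

*Second phase.* Before each iteration, clip the Fourier moduli of every $q_k$ at $\sqrt{\rho K}$. This projects onto a convex set containing $a_k$, so $\Delta$ does not increase. With $q_{lt}=S^tq_l$, take
$$v_k=\hat g(q_k)-\sum_{j\ne(k,0)}\langle q_j,q_k\rangle^3q_j.$$
For $j\ne(k,0)$, let $\alpha_j=\langle a_j,q_k\rangle$ and $\alpha'_j=\langle q_j,q_k\rangle$. Their moduli are $O(c_0/K)$, and they differ by $O(\Delta)$. Also $\|\alpha\|^2\lesssim K$ and $\|\alpha-\alpha'\|^2\le K\|C_{q_k}\|^2\Delta^2\lesssim1$. Apart from sampling error,
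$$\|e\|\le\|A\|\,\|\alpha^{\odot3}-\alpha'^{\odot3}\|+\Delta\|\alpha'\|_3^3\lesssim c_0\Delta.$$
The new error is thus at most $\Delta/2+\varepsilon/8$, and $O(\lambda)$ iterations suffice. All sums over shifts are computed by FFT. ∎

Shifting a filter or changing its sign does not change the model. It therefore remains to find each filter within $\epsilon_0$, up to sign and shift.

## C Proof of Theorem 2.3

### C.1 Products of Slices

**Lemma C.1.** For independent uniform $s,s'\in\mathbb Z_n$,
$$\mathbb E\big\|V_s^*V_s-\operatorname{diag}(\|a_k\|^4)\big\|_F^2\lesssim\mu^2K^2,$$
$$\mathbb E\sum_{k,l,j\le K}\big|\tau(U_{k,s}U_{l,s'}U_{j,s+s'}^*)-\|a_j\|^6\mathbf 1\{k=l=j\}\big|^2\lesssim\mu^2K^3.$$

*Proof.* Shift invariance gives
$$\tau(U_{k,s}^*U_{l,s})=\sum_t\chi_s(t)\langle a_k,a_{lt}\rangle^2,$$
$$\tau(U_{k,s}U_{l,s'}U_{j,s+s'}^*)=\sum_{t,u}\chi_s(t)\chi_{s'}(u)\langle a_j,a_{kt}\rangle\langle a_{kt},a_{lu}\rangle\langle a_{lu},a_j\rangle.$$
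The subtracted terms are those in which all columns coincide. By orthogonality of characters, each expectation is the sum of the squares of the remaining coefficients.

In the first case, this sum is at most $\mu^2\sum_k\|A^\top a_k\|^2\lesssim\mu^2K^2$. In the second, fix $j$. The terms with $(k,t)\ne(l,u)$ contribute at most $\mu^2\|A^\top a_j\|^4\lesssim\mu^2K^2$. The others contribute $O(\mu^2K)$. ∎

Call $s$ *regular* if the spectrum of $V_s^*V_s$ lies in $[\rho^{-4}/2,\,2\rho^4]$.

### C.2 Measure Concentration

Let $\hat M_s$ be the batch average of the rank-one operators
$$\mathcal M:\ X\mapsto\tfrac\beta n\,(z^\top X\tilde z)\,C_z\operatorname{diag}(\chi_s)C_z^\top$$
on $\mathcal H_s$. Since $(S^tz)^\top X(S^t\tilde z)=\chi_s(t)z^\top X\tilde z$, equations (2.2) and (B.2) give $\mathbb E\hat M_s=M_s$. After Fourier transforming the samples, applying $\hat M_s$ or its adjoint costs $O(p_0n)$. Put
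$$\eta^2=(\theta^2K^4+\nu\theta K^2)\,n/p_0,\qquad\sigma^2=K^4\log^4n/p_0.$$
By hypothesis, $\eta$ is smaller than any prescribed negative power of $\lambda$.

**Lemma C.2.** Let $s$ be regular, and fix $X,Y\in\mathcal H_s$ with $\|X\|_\tau=\|Y\|_\tau=1$. Then:

1. $\hat M_s-M_s\prec\eta$ as an operator on $(\mathcal H_s,\|\cdot\|_\tau)$.
2. $(\hat M_s-M_s)X\prec\eta$ in the spectral norm of $n\times n$ matrices.
3. $\mathbb E|\langle Y,(\hat M_s-M_s)X\rangle_\tau|^2\lesssim\sigma^2$.

*Proof.* For any vectors $u,v$,
$$|u^\top Xv|=\big|\tau(\operatorname{diag}(\bar\chi_s)C_u^\top XC_v)\big|\le\|C_u\|\|C_v\|.\tag{C.1}$$
Write $z^\top X\tilde z=\xi^\top H\xi$, where $H=B^\top X\tilde B$. Since $\|X\|_F^2=n$, Lemma B.1 and (C.1) give
$$\|H\|_F^2\lesssim K^2n,\qquad|H_{jj}|\lesssim K\log^2n,\qquad\sum_j|H_{jj}|^2\lesssim\nu n.$$
For the last bound, the sum equals $n\|V_s^*X\|^2$ in the long model. In either model it is $O(\|X\tilde B\|_F^2)=O(Kn)$.

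The diagonal part of $\xi^\top H\xi$ is a sum of independent centered terms, with $\mathbb E|\xi_j|^4\lesssim\theta^{-1}$ and $\mathbb E|\xi_j|^8\lesssim\theta^{-3}$. The off-diagonal part $f$ is multilinear of degree two in symmetric variables of kurtosis $3/\theta$. Bonami's lemma [OD14, Section 9.1] gives $\mathbb E|f|^4\lesssim\theta^{-2}(\mathbb E|f|^2)^2$. Using $\theta n\ge1$, we get
$$\mathbb E|z^\top X\tilde z|^2\lesssim(K^2+\nu/\theta)\,n,\qquad\mathbb E|z^\top X\tilde z|^4\lesssim\theta^{-2}K^4n^2\log^4n.\tag{C.2}$$
The same bounds hold for $z^\top Y^*z$, since $Y^*\in\mathcal H_{-s}$ and $-s$ is also regular.

Now
$$\langle Y,\mathcal MX\rangle_\tau=\tfrac\beta n(z^\top X\tilde z)(z^\top Y^*z).$$
Part 3 follows from (C.2) and Cauchy–Schwarz. This identity and (C.1) also give $\mathcal M\prec\theta K^2n$, and
$$\|\mathcal MX\|_\tau\le\|\mathcal MX\|\le\tfrac\theta n\|C_z\|^2|z^\top X\tilde z|,\qquad\|\mathcal M^*Y\|_\tau\le\tfrac\theta n\|C_z\|\|C_{\tilde z}\|\,|z^\top Y^*z|.$$
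Both right-hand sides are $\prec\theta K^2n$. By (A.1) and (C.2), their second moments are at most $\lambda^Cp_0\eta^2$. Lemma A.1 bounds the deviations in parts 1 and 2 by $\eta+\theta K^2n/p_0\le2\eta$. ∎

### C.3 Compression

**Choice of slices.** Let $J=\lceil C_1\Gamma^2\log n\rceil$, with $C_1$ a large constant, and let $d=\lfloor\log_2n\rfloor$. Write $\operatorname{bits}(u)$ for the positions of the ones in the binary expansion of $u$.

Draw $o,o',h,r,s_1,\dots,s_J$ independently and uniformly from $\{0,\dots,n-1\}$, and put $h_j=h+2^j$. For $0\le j<d$ and $i\le J$, the following relations hold in $\mathbb Z_n$:
$$h_j+h_j-h-h_{j+1}=0,\qquad\sum_{j\in\operatorname{bits}(n)}(h_j-h)=0,\qquad s_i-\sum_{j\in\operatorname{bits}(s_i)}(h_j-h)=0.\tag{C.3}$$

Read each relation as a closed walk that starts at $r$ and adds or subtracts one of its terms $s_i,h,h_j$ at a time. A step by $\pm s$ joins two points $s'$ and $s+s'$. We call $(s,s')$ a *walk pair*, and we call $s,s',s+s'$ *labelled*.

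The list $\mathcal P$ consists of the walk pairs, the pair $(o,o')$, and the pairs $(o,s)$ for labelled $s$. A slice is *used* if it is $s$, $s'$ or $s+s'$ for a pair in $\mathcal P$. There are $O(J\log n)$ pairs.

The points $r$ and $o$ are independent of all other choices. Each $s_i$ is uniform, and $h,h_j$ are uniform given the $s_i$. So for every $f\ge0$,
$$\mathbb E\sum_{(s,s')\in\mathcal P}f(s,s')\lesssim J\log n\cdot\frac1{n^2}\sum_{s,s'\in\mathbb Z_n}f(s,s').\tag{C.4}$$

**The small tensors.** Six batches, shared by all slices, give independent estimates $\hat M_s^{(1)},\dots,\hat M_s^{(6)}$. For each used $s$:

1. Run $O(\log n)$ steps of subspace iteration on the Hermitian part of $\hat M_s^{(1)}$, from a Gaussian start. This gives an isometry $Q_s^0:\mathbb C^K\to\mathcal H_s$.
2. Let $G_s$ be the Hermitian part of $Q_s^{0*}\hat M_s^{(2)}Q_s^0$, and set $Q_s=Q_s^0G_s^{-1/2}$.

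For $(s,s')\in\mathcal P$ and $u,v,w\in\mathbb C^K$, define
$$\hat\Theta_{s,s'}(u,v,w)=\tau\Big(\hat M_s^{(3)}Q_su\cdot\hat M_{s'}^{(4)}Q_{s'}v\cdot\big(\hat M_{s+s'}^{(5)}Q_{s+s'}w\big)^*\Big).$$
Put $\delta^2=J\log n\,(\mu^2K^3+K^5\sigma^2)$. Since $\Gamma\lesssim K$,
$$(K^3\delta\log n)^2\lesssim\mu^2K^{11}\log^4n+K^{17}\log^8n/p_0.\tag{C.5}$$
By hypothesis, this is smaller than any prescribed constant.

**Lemma C.3.** With probability at least $0.95$, the following hold. Every used $s$ is regular, $\|Q_s\|\lesssim1$, and $\|V_s^*Q_s-O_s\|_F\lesssim\delta$ for some unitary $O_s$. For every pair in $\mathcal P$, the tensor $\hat\Theta_{s,s'}$ is within $O(\delta)$ in Frobenius norm of
$$(u,v,w)\mapsto\sum_k\|a_k\|^6\,(O_su)_k\,(O_{s'}v)_k\,\overline{(O_{s+s'}w)_k}.\tag{C.6}$$

*Proof.* By Lemma C.1, (C.4) and Markov's inequality, with probability $0.99$ both errors in Lemma C.1 have Frobenius norm $O(\delta)$ for all used slices and listed pairs. Condition on such a choice. All used slices are then regular.

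The operator $M_s$ has rank $K$, and its nonzero eigenvalues are of order one. By Lemma C.2(1) and the Davis–Kahan theorem, the top eigenspace of the Hermitian estimate is w.h.p. within $1/4$ of the range of $V_s$, measured by the norm of the difference of projections. The spectral gap is constant, so subspace iteration gets within $1/2$, except with probability $n^{-C}$. Hence the singular values of $V_s^*Q_s^0$ are of order one.

By Lemma C.2(3), $\mathbb E\|G_s-Q_s^{0*}M_sQ_s^0\|_F^2\lesssim K^2\sigma^2$. With probability $0.99$, all these errors are $O(\delta)$. Then $R_s=V_s^*Q_s$ satisfies $\|R_s^*R_s-I\|_F\lesssim\delta$. Let $O_s$ be its polar factor, and condition on the first two batches.

If all three estimates in $\hat\Theta$ are replaced by their means, we obtain the tensor of Lemma C.1 composed with $R_s,R_{s'},R_{s+s'}$. This is within $O(\delta)$ of (C.6).

It remains to bound the cost of this replacement. For unit $u,v,w$, the three factors are independent. Since $\|V_se\|\le\|A\|^2\|e\|_\infty$, Lemma C.2(2) shows that each factor $Y$ has $\mathbb E\|Y\|^2\lesssim K^2$ and $\mathbb E\|Y\|_\tau^2\lesssim1$.

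Replace the factors one at a time. Each difference is the inner product of one error with the product of the other two factors. That product is independent of the error, and its mean squared $\tau$-norm is $O(K^2)$. By Lemma C.2(3), each of the $K^3$ entries has mean squared error $O(K^2\sigma^2)$. Markov's inequality over $\mathcal P$ finishes the proof. ∎

### C.4 Unmixing, Synchronization and Assembly

We work on the event of Lemma C.3 and put $\delta'=K^2\delta$.

**Unmixing.** Draw a standard complex Gaussian $g\in\mathbb C^K$. With probability $0.99$, the matrix of $\hat\Theta_{o,o'}(\cdot,g,\cdot)$ is within $O(\delta)$ of
$$O_{o+o'}^*\operatorname{diag}\big(\|a_k\|^6(O_{o'}g)_k\big)\,O_o.$$
The moduli of the diagonal entries are independent and have bounded densities. With probability $0.99$, they are at distance $\gtrsim K^{-2}$ from each other and from zero. Apply Davis–Kahan to the Hermitian dilation. After reordering the filters, the computed right singular vectors $v_k$ are within $O(\delta')$ of $O_o^*e_k$, up to phases.

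For a labelled $s$, the matrix of $\hat\Theta_{o,s}(v_k,\cdot,\cdot)$ is then within $O(\delta')$ of a unimodular multiple of $\|a_k\|^6O_{o+s}^*e_ke_k^\top O_s$. Its top right singular vector $w_{k,s}$ therefore satisfies
$$\|O_sw_{k,s}-e^{2\pi i\phi_{k,s}}e_k\|\lesssim\delta'\tag{C.7}$$
for an unknown $\phi_{k,s}\in\mathbb R/\mathbb Z$.

**Synchronization.** Fix $k$ and write $\phi_s=\phi_{k,s}$. For a walk pair, (C.6) and (C.7) show that the argument of $\hat\Theta_{s,s'}(w_{k,s},w_{k,s'},w_{k,s+s'})$ determines $\phi_s+\phi_{s'}-\phi_{s+s'}$ within $O(\delta')$. Sum these quantities with signs along a closed walk. The phases of the visited points cancel, leaving the signed sum of the phases of the steps.

Let $\psi_j=\phi_{h_j}-\phi_h$ and $\Psi(u)=\sum_{j\in\operatorname{bits}(u)}\psi_j$. From (C.3) we obtain, modulo one, numbers
$$\alpha_j=2\psi_j-\psi_{j+1}+O(\delta'),\qquad\alpha_*=\Psi(n)+O(\delta'\log n),\qquad\gamma_i=\phi_{s_i}-\Psi(s_i)+O(\delta'\log n).$$
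Set $\hat\psi_d=0$. For $j=d-1,\dots,0$, let $\hat\psi_j$ be either solution of $2\hat\psi_j=\hat\psi_{j+1}+\alpha_j$ modulo one. Define $\hat\Psi$ from the $\hat\psi_j$ as above.

The errors $f_j=\hat\psi_j-\psi_j$ satisfy $2f_j=f_{j+1}+\zeta_j$ modulo one, with real $\zeta_j=O(\delta')$. Define real numbers by $\varrho_d=0$ and $\varrho_j=(\varrho_{j+1}+\zeta_j)/2$. Then $\varrho_j=O(\delta')$ and $2(f_j-\varrho_j)=f_{j+1}-\varrho_{j+1}$ modulo one. So $f_j=2^jx+\varrho_j$ for some real $x$, and
$$\hat\Psi(u)-\Psi(u)=ux+O(\delta'\log n)\pmod 1,\qquad 0\le u\le n.$$

Let $\vartheta\in[0,1)$ represent $\hat\Psi(n)-\alpha_*$. Then $\vartheta=nx-t+O(\delta'\log n)$ for some integer $t$. Since $s_i<n$, we can compute
$$\hat\phi_i:=\gamma_i+\hat\Psi(s_i)-\frac{s_i\vartheta}n=\phi_{s_i}+\frac{s_it}n+O(\delta'\log n)\pmod 1.\tag{C.8}$$
The integer $t$ is the same for all $i$.

**Assembly.** Put
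$$H_k=\frac1J\sum_{j=1}^Je^{-2\pi i\hat\phi_j}\,\hat M_{s_j}^{(6)}Q_{s_j}w_{k,s_j}.$$
The sixth batch is independent of everything computed so far. By Lemma C.2(2), (C.7), (C.8) and $\|V_se\|\lesssim K\|e\|$, the matrix $H_k$ is w.h.p. within $\lambda^C\eta+O(K\delta'\log n)$ in spectral norm of
$$\frac1J\sum_j\overline{\chi_{s_j}(t)}\,U_{k,s_j}=\sum_u\Big(\frac1J\sum_j\chi_{s_j}(u-t)\Big)a_{ku}a_{ku}^\top.$$
The coefficient at $u=t$ is one. By Hoeffding's inequality, with probability $0.99$ the averages $J^{-1}\sum_j\chi_{s_j}(v)$ are $O(\sqrt{\log n/J})$ for all $v\ne0$. Hence, for all $k$,
$$\|H_k-a_{kt}a_{kt}^\top\|\lesssim\Gamma\sqrt{\log n/J}+K^3\delta\log n+\lambda^C\eta.$$

Choose first $C_1$ and then the constants of the theorem. By (C.5), the right side is as small a constant as we wish. Take the top eigenvector of the symmetrized real part of $H_k$, scaled by the square root of its eigenvalue. It is within $\epsilon_0/2$ of $\pm a_{kt}$, and $O(\log n)$ power iterations approximate it to within $\epsilon_0/2$. Proposition B.2 now applies. The total failure probability is below $0.1$.

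**Running time.** There are $O(\Gamma^2\log^2n)$ slices and pairs. Each costs $O(Kpn\log n)$ for subspace iteration and $\lambda^C(nK^3+K^4)$ for the small tensors. Multiplying a vector by $H_k$ costs $O(Jn+n\log n)$. Since $p\ge K^{17}$, the total is at most $\lambda^C\Gamma^2Kpn$. ∎

## D Proof of Theorem 2.4

Let $\bar a_j=a_j/\|a_j\|$ and $u_j=\bar a_j\otimes\bar a_j$, and let $\bar A$ and $U$ be the matrices with these columns. Put
$$\Lambda=\operatorname{diag}(\|a_j\|^8),\qquad M=U\Lambda U^\top,\qquad Z=\sum_j\bar a_j^{\otimes3}(\bar a_j^{\otimes3})^\top.$$

### D.1 A Bilinear Estimator

Let $F(v)=\sum_j\langle a_j,v\rangle^2a_ja_j^\top$. By (B.2), the average $\hat F(v)$ of
$$\tfrac\beta nC_{z'}\operatorname{diag}\big((C_{z'}^\top v)^{\odot2}\big)C_{\tilde z'}^\top$$
over a first batch is unbiased for $F(v)$. Let $\hat M$ be the average over a second batch of
$$\tfrac\beta n\sum_t(S^tz)(S^t\tilde z)^\top\otimes\hat F(S^tz).\tag{D.1}$$

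**Lemma D.1.** We have $\|\mathbb E\hat M-M\|\lesssim\mu^2K^2$, and
$$\hat M-\mathbb E\hat M\prec\frac{\theta K^3+K}{\sqrt{p_0}}+\frac{\theta^2K^4n+K^2}{p_0}.$$

*Proof.* By (B.2),
$$\mathbb E\hat M=\sum_{j,l}\langle a_j,a_l\rangle^2\,a_ja_j^\top\otimes a_la_l^\top.$$
The terms $j=l$ sum to $M$. The rest lie between $0$ and $\mu^2(AA^\top)^{\otimes2}$, which proves the first claim.

Next we bound $\hat F(S^tz)$. The argument is the same for every $t$, so take $t=0$. We have $\|F(z)\|\le\|\sum_j\xi_jN_j\|^2$, where $N_j=A\operatorname{diag}(A^\top b_j)$. Lemma A.2 and Cauchy–Schwarz give $\|N_j\|\lesssim1$. The variance matrices are
$$\sum_jN_jN_j^\top=A\operatorname{diag}(\|B^\top a_l\|^2)A^\top,\qquad\sum_jN_j^\top N_j=(A^\top A)\odot(A^\top BB^\top A).$$
Both have norm $O(K^2)$. For the second, use Schur's bound $\|X\odot Y\|\le\|X\|\max_lY_{ll}$ for $Y\succeq0$. Lemma A.1 now gives $F(z)\prec K^2+1/\theta$.

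Apply (B.1) first in $z'$ and then in $z$:
$$\|C_{z'}^\top z\|_\infty\prec K\sqrt n+\theta^{-1/2}(\sqrt K+\theta^{-1/2})\lesssim K\sqrt n+1/\theta.$$
Use (A.2) conditionally on $z$ and integrate. This gives
$$\hat F(S^tz)\prec R:=K^2+\theta^{-1}+\theta K(K^2n+\theta^{-2})\,p_0^{-1/2}.$$

The sum in (D.1) is a block diagonal matrix multiplied by $C_z\otimes I$ and $C_{\tilde z}^\top\otimes I$. So (D.1) has norm at most
$$\tfrac\beta n\|C_z\|\|C_{\tilde z}\|\max_t\|\hat F(S^tz)\|\prec\theta KR.$$
Apply (A.2) conditionally on the first batch and integrate. The deviation of $\hat M$ from its conditional mean is $\prec\theta KR/\sqrt{p_0}$, which is the stated bound.

The conditional mean is $\sum_ja_ja_j^\top\otimes\hat F(a_j)$. This is the average over the first batch of
$$\tfrac\beta n\sum_tF(S^tz')\otimes(S^tz')(S^t\tilde z')^\top\prec\theta K(K^2+1/\theta).$$
A last application of (A.2) finishes the proof. ∎

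Replace $\hat M$ by its symmetrized real part. Since $K^2\lesssim n$, the hypotheses make $\|\hat M-M\|$ w.h.p. smaller than any prescribed constant.

### D.2 Lifting

Schur's bound and Gershgorin's theorem give, for arbitrary vectors $v_j$,
$$\big\|[v_j\otimes\bar a_j]_j\big\|\lesssim\sqrt K\max_j\|v_j\|,\qquad\|Z\|\le1+C\mu K.\tag{D.2}$$
Let $E=U^\top U-I$. Its columns satisfy $\|Ee_j\|\lesssim\mu\sqrt K$.

**Lemma D.2.** For $0<\gamma<1$, the matrix $P=M(M+\gamma I)^{-1}$ satisfies
$$\|(P\otimes I)(I\otimes P)-Z\|\lesssim\gamma+\mu K/\gamma.$$

*Proof.* Write $P=YU^\top=UY^\top$, where $Y=U(U^\top U+\gamma\Lambda^{-1})^{-1}$. Then $\|Y\|\lesssim\gamma^{-1/2}$. From $U=Y(I+E+\gamma\Lambda^{-1})$, the columns of $Y$ are
$$y_j=\frac{u_j-YEe_j}{1+\gamma/\Lambda_{jj}}.\tag{D.3}$$
Direct calculation gives
$$(U^\top\otimes I)(I\otimes U)=\sum_{j,l}\langle\bar a_j,\bar a_l\rangle\,(e_j\otimes\bar a_l)(\bar a_j\otimes e_l)^\top.$$
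The terms $j\ne l$ form a diagonal matrix with entries $O(\mu)$, multiplied by $I\otimes\bar A$ and $(\bar A\otimes I)^\top$. Their sum has norm $O(\mu K)$. Thus $(P\otimes I)(I\otimes P)$ is within $O(\mu K/\gamma)$ of $\sum_j(y_j\otimes\bar a_j)(\bar a_j\otimes y_j)^\top$.

By (D.2), deleting $YEe_j$ from (D.3) changes this sum by $O(\mu K/\gamma)$. Deleting the denominators then changes it by $O(\gamma)$ and leaves $Z$. ∎

Fix a small constant $\delta_0$. Put $\hat P=\hat M(\hat M+\gamma I)^{-1}$ and $\hat Z=(\hat P\otimes I)(I\otimes\hat P)$. If $\|\hat M-M\|\le\gamma/2$, the resolvent identity gives $\|\hat P-P\|\le2\|\hat M-M\|/\gamma$. Choosing first $\gamma$ and then the constants of the theorem, we obtain $\|\hat Z-Z\|\le\delta_0$ and $\mu K\le\delta_0$.

### D.3 Rounding

View an $n^3\times n^3$ matrix also as a tensor in $(\mathbb R^{n^2})^{\otimes3}$. By semidefinite programming, minimize $\|\Xi-\hat Z\|$ to within $\delta_0$, subject to all three $n^2\times n^4$ flattenings of $\Xi$ having norm at most one.

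We first show that $\|\Xi-Z\|\lesssim\delta_0$. Take a polar decomposition $U=O(I+E)^{1/2}$ with $\|O\|\le1$. The columns of $O$ satisfy $\|o_j-u_j\|\le\|Ee_j\|\lesssim\mu\sqrt K$, and the tensor $\sum_jo_j^{\otimes3}$ is feasible.

As an $n^3\times n^3$ matrix, this tensor is a block diagonal matrix multiplied by two contractions. Its blocks are the $o_j$, reshaped as $n\times n$ matrices. Replacing the blocks by $\bar a_j\bar a_j^\top$ costs $O(\mu\sqrt K)$ and gives $\sum_j(o_j\otimes\bar a_j)(\bar a_j\otimes o_j)^\top$. By (D.2), this is within $O(\mu K)$ of $Z$, which proves the claim.

It follows that $\Xi(u_j,u_j,u_j)\ge1-C\delta_0$. Since $\|\Xi(u_j,\cdot,\cdot)\|_F\le1$, we obtain for every $j$
$$\|\Xi(u_j,\cdot,\cdot)-u_ju_j^\top\|_F\lesssim\sqrt{\delta_0}.$$

Draw $g\sim\mathcal N(0,I_{n^2})$ and take the top left singular vector of $\Xi(g,\cdot,\cdot)$. Reshape it as an $n\times n$ matrix, and let $q$ be the top left singular vector of that matrix.

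Fix $j$ and write $g=tu_j+g^\perp$. Jensen's inequality and the bound for Gaussian matrix series [Tro15, Theorem 4.1.1] give
$$\mathbb E\|\Xi(g^\perp,\cdot,\cdot)\|\le\mathbb E\|\Xi(g,\cdot,\cdot)\|\le\sqrt{2\log(2n^2)}.$$
The Gaussian $t$ is independent of $g^\perp$. So with probability at least $n^{-C/\delta_0}$, we have $\|\Xi(g^\perp,\cdot,\cdot)\|\le\sqrt{\delta_0}\,t$. In that case, $q$ is within $O(\sqrt{\delta_0})$ of $\pm\bar a_j$. With probability $0.99$, polynomially many trials produce such a $q$ for every $j$.

Keep a candidate only if $(q^{\otimes3})^\top\hat Zq^{\otimes3}\ge1-C\delta_0$. The good candidates pass. Conversely, Lemma A.2 gives $\sum_j\langle\bar a_j,q\rangle^4\le1+C\mu K$. Every survivor therefore has $\langle\bar a_j,q\rangle^2\ge1-O(\delta_0)$ for some $j$.

Two survivors belong to the same filter exactly when $\max_t|\langle q,S^tq'\rangle|>1/2$. Keep one from each class. Its scale is determined by
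$$(q\otimes q)^\top\hat M(q\otimes q)=\|a_j\|^8+O(\delta_0).$$
For small $\delta_0$, this gives every filter within $\epsilon_0$, up to sign and shift. Proposition B.2 completes the proof. ∎

## E Proof of Theorem 3.1

The cumulant approach follows [SW22]. That work uses additive Gaussian noise in its cumulant bound, and Lemma E.1 takes the place of the noise here. Let $Y\in\mathbb R^{pn}$ collect the observations, normalized as in Appendix A. Note that $AA^\top=KI$.

**Lemma E.1.** Every polynomial $f$ of degree at most $D$ satisfies
$$\mathbb E\|\nabla f(Y)\|^2\le(D^3/K)\,\mathbb Ef(Y)^2.$$

*Proof.* Let $h$ be a univariate polynomial of degree at most $D$, and put $H(u)=h(u/\sqrt\theta)$. Let $g$ be a standard Gaussian. The orthonormal Hermite polynomials satisfy $h_j'=\sqrt j\,h_{j-1}$ and $|h_j(0)|\le1$. So both $H'(0)^2$ and $\mathbb EH'(g)^2$ are at most $D^2\,\mathbb EH(g)^2$. For a code entry $x$,
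$$\mathbb Eh'(x)^2=\theta\big[(1-\theta)H'(0)^2+\theta\,\mathbb EH'(g)^2\big]\le\theta D^2\,\mathbb EH(g)^2\le D^2\,\mathbb Eh(x)^2.$$
Subtracting a constant from $h$, we may replace the last second moment by the variance.

Condition on $A$, and write $f(Y)=G(x)$ as a polynomial in all code entries. Then $\|\nabla G\|^2=K\|\nabla f\|^2$. Each component of the Hoeffding decomposition of $G$ involves at most $D$ variables. Hence
$$\mathbb E\|\nabla G\|^2\le D^2\sum_j\mathbb E\operatorname{Var}_{x_j}G\le D^3\,\mathbb EG^2.\qquad\blacksquare$$

**Lemma E.2.** Let $a$ be a random all-pass filter. Let $r_1,\dots,r_V\ge4$ be even, with $V\ge1$ and sum $d$. The joint cumulant tensor satisfies
$$\big\|\operatorname{cum}\big(T_4(a),T_{r_1}(a),\dots,T_{r_V}(a)\big)\big\|_F^2\le d^{Cd}\,n^{V-d/2}.$$

*Proof.* In the unitary Fourier basis, $T_r(a)$ has entries
$$n^{1-r/2}\,\mathbf 1\{\omega_1+\dots+\omega_r=0\}\prod_l\hat a(\omega_l).$$
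Put $R=d+4$. An entry of the cumulant is indexed by $R$ frequencies in $V+1$ groups. Its modulus is at most $d^{Cd}n^{V+1-R/2}$. It vanishes unless three conditions hold:

1. Each group sums to zero.
2. The $R$ frequencies can be matched into pairs $\omega,-\omega$. Otherwise every product of moments in the cumulant vanishes.
3. The groups cannot be split into two nonempty families that use disjoint sets of classes $\{\pm\omega\}$. Otherwise the two families are independent.

Fix the matching. It defines a multigraph on the groups, with $R/2$ edges and, say, $b$ components. The first two conditions say that the frequencies form a $\mathbb Z_n$-valued flow. There are $n^{R/2-(V+1)+b}$ such flows.

All degrees are even, so every edge lies on a cycle. In a uniformly random flow, the value on each edge is therefore uniform, and different components are independent. The third condition requires $b-1$ coincidences $\omega_e=\pm\omega_{e'}$ that link the components in a tree. Removing leaves one at a time shows that a given set of such coincidences has probability at most $(2/n)^{b-1}$.

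There are at most $d^{Cd}$ choices of the matching and the coincidences. So at most $d^{Cd}n^{R/2-V}$ entries are nonzero. The squared norm is at most $d^{Cd}n^{V+2-R/2}=d^{Cd}n^{V-d/2}$. ∎

**Proof of Theorem 3.1.** Let $\mathcal K_d$ be the joint cumulant tensor of $T$ and $d$ copies of $Y$. For a monomial in $Y$, sort the moment–cumulant formula by the block containing $T$. By linearity,
$$\mathbb E\langle F(Y),T-\mathbb ET\rangle=\sum_{d=1}^D\frac1{d!}\big\langle\mathcal K_d,\mathbb E\nabla^dF(Y)\big\rangle.\tag{E.1}$$
Iterating Lemma E.1 entrywise gives $\|\mathbb E\nabla^dF\|_F^2\le(D^3/K)^d\,\mathbb E\|F\|_F^2$.

Expand $\mathcal K_d$ by the law of total cumulance, conditioning on the filters. Then $T$ is constant, so it forms a block by itself. The conditional cumulant of a block of $r$ copies of $Y$ vanishes unless they come from one observation. In that case it equals $\kappa_r\sum_kT_r(a_k)$, where $\kappa_r$ is the $r$th cumulant of a code entry.

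We have $\kappa_r=0$ for odd $r$, and $|\kappa_r|\le r^{Cr}\theta^{1-r/2}$ for even $r$. Blocks of size two give the constant $KI$, which makes the outer cumulant vanish. Thus only partitions into $V\le d/4$ even blocks of size at least four contribute.

The filters are independent and identically distributed, so the outer cumulant is $K$ times that of one filter. The choice of an observation for each block multiplies the squared norm by $p^V$. By Lemma E.2,
$$\|\mathcal K_d\|_F\le Kd^{Cd}\max_{1\le V\le d/4}(pn)^{V/2}\,\theta^{V-d/2}\,n^{-d/4}.$$
For an absolute constant $C'$, the $d$th term of (E.1) is therefore at most $(\mathbb E\|F\|_F^2)^{1/2}$ times
$$KD^{C'd}\max_{1\le V\le d/4}\Big(\frac p{\theta^2K^4n}\Big)^{V/2}\big(\theta K\sqrt n\big)^{-(d-4V)/2}\le KD^{(C'-C/8)d}.$$
Here $C$ is the constant of the theorem. For $C\ge8(C'+1)$, these bounds sum to at most $K$. This proves (3.1).

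Applying (3.1) to $F-\mathbb ET$ and completing the square gives
$$\mathbb E\|F-T\|_F^2\ge\mathbb E\|T-\mathbb ET\|_F^2-K^2.$$
Finally, $\|T_4(a)\|_F^2=n$. In the Fourier basis, $\mathbb ET_4(a)$ has at most $3n^2$ nonzero entries, each of modulus $1/n$. Hence $\mathbb E\|T-\mathbb ET\|_F^2\ge K(n-3)$, and the last claim follows. ∎
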